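# Infinite Speciation Times in Generative Diffusion Models on Compact Hyperbolic Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speciation time of a diffusion model is the noise level at which the data classes acquire separate attractors of the score. On compact manifolds, Marta and Causin estimated it by $D^2/4$ for two equally weighted point masses at distance $D$. We show that estimates of this kind cannot be improved to any finite upper bound, even in dimension two, with constant curvature and for typical data. On a sequence of Hurwitz surfaces whose first eigenvalue has multiplicity $m\to\infty$, most of $K\ll m/\log^2m$ uniformly random data points keep an attractor of their own, within distance $1/2$, at every time $t\in(0,\infty)$. For a fixed positive proportion of them, this attractor never undergoes a bifurcation. The same conclusions hold for random pairs of centers inside a geodesically convex disc. The number of classes is optimal up to the logarithmic factor: on every compact manifold, if $K\gg m$, at most about half of the classes can survive.

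## 1 Introduction

A score-based diffusion model produces samples by running a noising process backwards [21]. The usual account of this process starts from a landscape in which the data classes are indistinguishable. The classes then appear at finite *speciation times* [2, 18].

Marta and Causin [16] developed this account on compact Riemannian manifolds, with speciation defined through the bifurcations of the critical points of the noised density; see [6] for the Euclidean counterpart. For analytic metrics and sufficiently many components, they show that the bifurcations of almost every heat-kernel mixture are folds. For two components of equal weight and scale $\sigma^2$, at distance $D$ in a geodesically convex set, they obtain the short-time, low-curvature estimate
$$t^*\approx D^2/4-2\sigma^2 .\tag{1.1}$$
In Euclidean space, (1.1) extends to a bound for all data. If the support has diameter $D$, the heat flow has a single mode for $t>D^2/4$ (see, e.g., [3]). It is natural to ask whether typical data also lose their separate modes in finite time on a compact manifold.

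The known compact examples suggest that they do. On projective spaces and lens spaces, generic solutions of the heat equation eventually become minimal Morse functions [5, 17]. Burchard and Martínez [4] proved that, when the first eigenvalue is simple, even a single heat kernel eventually fails to decrease along geodesics issuing from its pole. In noncompact hyperbolic space, on the other hand, the long-time profile retains information on the initial datum beyond its mass [7, 22]. Approximating that space by a compact quotient gives information only on a bounded time interval, after which the first eigenspace of the quotient takes over.

**Original contributions**

We construct compact surfaces on which this eigenspace itself retains the positions of the data. The main contributions are the following.

- **Infinite speciation times for typical data.** On a sequence of hyperbolic surfaces of genus $\mathfrak g\to\infty$, most of $K\ll \mathfrak g^{1/3}/\log^2\mathfrak g$ random classes have separate attractors at all positive times (Proposition 1).

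- **No finite bimodal bound.** The same holds for most pairs of centers at a prescribed distance, in a range extending far below the injectivity radius. For a positive proportion of the pairs, both modes remain nondegenerate forever (Proposition 2).

- **A matching constraint on every manifold.** The number of random classes that can be retained is at most a constant times the multiplicity $m$ of the first eigenvalue (Proposition 3). Our surfaces attain this bound up to a factor $\log^2m$.

Several of the tools come from other problems. The two-point maximum principle of Lemma 1 follows Andrews and Clutterbuck [1]. Identities for products of raised eigenfunctions are the basis of the automorphic bootstrap [14], and large multiplicities on congruence covers were exploited in [19]. The comparison of signal and interference is that of associative memories [12], and Proposition 3 adapts Cover's argument for the perceptron [8].

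Section 2 fixes the notation and says what it means for a class to survive. Section 3 introduces the surfaces and states the results on them. Section 4 proves the general constraint, and Section 5 lists the remaining questions. Appendix A contains the pointwise analysis of the spectral kernels, and Appendix B completes the proofs.

## 2 Noising process and resolved classes

### 2.1 Mixtures of heat kernels

Let $(M,g)$ be closed and connected, with volume $V$, and write $\langle f\rangle=V^{-1}\int_Mf$. Let $H_t(x,y)$ be the heat kernel of $\frac12\Delta$. Given weights $w_i>0$ summing to one, scales $\tau_i\ge0$ and centers $y_i$, the noised density and its score are
$$p_t=\sum_{i=1}^Kw_iH_{t+\tau_i}(\cdot,y_i),\qquad S_t=\nabla\log p_t .$$
In the notation of (1.1), $\tau_i=2\sigma^2$. We call the mixture *balanced* if
$$w_j\le2w_i,\qquad \tau_j\le2\tau_i,\qquad \tau_i\le2\qquad\text{for all }i,j .$$
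This includes the empirical distribution, $w_i=1/K$ and $\tau_i=0$, as well as an open set of weights and scales.

**Spectral representation.** For an eigenvalue $\lambda>0$ of $-\Delta$, let $m_\lambda$ be its multiplicity. Set $\Pi_\lambda(x,y)=\sum_\alpha\phi_\alpha(x)\phi_\alpha(y)$, where the $\phi_\alpha$ form a real basis of the eigenspace with $\langle\phi_\alpha\phi_\beta\rangle=\delta_{\alpha\beta}$. Summing over distinct eigenvalues,
$$VH_t=1+\sum_{\lambda>0}e^{-\lambda t/2}\,\Pi_\lambda .\tag{2.1}$$
We write $m=m_{\lambda_1}$ for the multiplicity of the first positive eigenvalue.

### 2.2 Permanent classes

Below, $\partial_r$ is the outward radial derivative about the center under consideration.

**Definition 1.** Let $r$ be smaller than the injectivity radius. Class $i$ is *resolved at radius $r$ and time $t$* if $\partial_rp_t<0$ everywhere on $\partial B(y_i,r)$. The class is

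- *permanent* if it is resolved at radius $1/2$ for every $t>0$;
- *bifurcation-free* if it is permanent and there is $r_0\le1/2$ such that, for every $t>0$, the closed ball $\bar B(y_i,r_0)$ contains exactly one critical point of $p_t$, which is an interior nondegenerate maximum.

If a class is permanent, its ball contains a local maximum of $p_t$ at all times. No branch of zeros of the score crosses the boundary, and no trajectory of the reverse probability flow $\dot x=\frac12S_t(x)$ leaves the ball. Permanent classes with disjoint balls therefore never share an attractor, so their speciation time is infinite.

If the class is bifurcation-free, the implicit function theorem shows that its mode is a smooth curve of nondegenerate maxima, defined on all of $(0,\infty)$.

## 3 Mixtures with infinite speciation time

### 3.1 An illustrative computation

Exact symmetry can keep modes apart, as happens for equally spaced points on a circle. For random centers a different mechanism is needed. We describe it heuristically here.

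For the empirical distribution, (2.1) shows that the landscape at $t=\infty$ is proportional to $\sum_j\Pi_{\lambda_1}(\cdot,y_j)$. At $y_i$, the $i$-th term has typical size $m$. The other terms are centered and independent, and their sum has size $\sqrt{Km}$. One may thus hope to see the center $y_i$ whenever $K\ll m$.

There are two obstacles. First, the kernel $\Pi_{\lambda_1}(\cdot,y)$ need not have a maximum near $y$, and the eigenfunctions are not known explicitly. Second, the interference must be controlled at all times simultaneously, with no information on the gaps above $\lambda_1$. Appendices A and B deal with these two points.

### 3.2 The surfaces

Let $\Gamma$ be the orientation-preserving $(2,3,7)$ triangle group, acting on the plane $\mathbb H^2$ of curvature $-1$. It is the group of norm-one units, modulo $\pm1$, of a maximal quaternion order over $\mathbb Q(\cos\frac{2\pi}7)$ [11]. For a prime $q\equiv\pm1\pmod 7$, let $\Gamma_q$ be the principal congruence subgroup of a prime ideal above $q$, and set
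$$M_q=\Gamma_q\backslash\mathbb H^2 .$$
Let $\mathcal V\subset M_q$ be the image of the set of centers of the rotations of order seven in $\Gamma$.

From now on $q$ is sufficiently large, and $c,C$ denote positive absolute constants. We use three known facts.

- **(H1)** $M_q$ is a closed hyperbolic surface of genus $\mathfrak g=1+q(q^2-1)/168$, on which $\Gamma/\Gamma_q\cong\mathrm{PSL}_2(\mathbb F_q)$ acts by isometries [11, 15].
- **(H2)** Its systole is at least $\frac43\log\mathfrak g-C$, and hence at least $4\log q-C$ [13, Theorem 1.5].
- **(H3)** $\lambda_1(M_q)\ge3/16$. This is Selberg's bound for quaternionic congruence groups, which follows from the theorems of Jacquet–Langlands and Gelbart–Jacquet [24].

Let $h_t(r)$ be the heat kernel of $\frac12\Delta$ on $\mathbb H^2$. By (H2), $V^{-1}\sum_\lambda m_\lambda e^{-\lambda t/2}\to h_t(0)$ for every $t>0$. The limit is the Laplace transform of the Plancherel measure, whose support is $[1/4,\infty)$. The continuity theorem for Laplace transforms gives the limit-multiplicity estimates (cf. [10])
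$$\sum_\lambda m_\lambda e^{-\lambda/8}\le CV,\qquad \sum_{0<\lambda\le0.255}m_\lambda\ge cV .\tag{3.1}$$

In particular $\lambda_1\le0.255$. By Lemma 1 in Appendix A, a nonconstant $\Gamma$-invariant eigenfunction has eigenvalue at least $19.4$. The first eigenspace is therefore a nontrivial representation of $\mathrm{PSL}_2(\mathbb F_q)$. By Frobenius' theorem, such a representation has dimension at least $(q-1)/2$. Hence
$$c\,\mathfrak g^{1/3}\le\frac{q-1}2\le m\le CV .\tag{3.2}$$

### 3.3 Random centers

The proofs of the next two propositions are given in Appendix B.

**Proposition 1 (Permanence of typical classes).** *There are absolute constants $C,\delta>0$ with the following property. Fix balanced weights and scales, and let $y_1,\dots,y_K$ be independent and uniform on $M_q$. For each $i$, outside an event of probability at most*
$$C\,\frac{K\log^2m}{m},$$
*class $i$ is permanent, and it is bifurcation-free if $d(y_i,\mathcal V)\le\delta$.*

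Thus, if $K=o(m/\log^2m)$, the proportion of permanent classes tends to one in probability. If $K=o(\sqrt m/\log m)$, then with probability tending to one all classes are permanent and their balls are disjoint. In that case $p_t$ has at least $K$ local maxima for every $t>0$.

**Remark 1.** The $\delta$-neighborhood of $\mathcal V$ occupies a fraction $v_0>0$ of $M_q$, which does not depend on $q$. In the regime $K=o(m/\log^2m)$, each class is therefore bifurcation-free with probability at least $v_0-o(1)$.

**Remark 2.** The estimate holds for every balanced choice of weights and scales. These mixtures thus form a set of positive measure in the parameter space of [16], and a genericity assumption does not exclude them.

### 3.4 The bimodal case

Independent centers are usually far apart. The next result places them in the geometric setting of (1.1).

**Proposition 2 (Infinite bimodal speciation time).** *Let $16\log\log q\le D\le\log q$. Fix balanced weights and scales with $K=2$. Choose $y_1$ uniformly on $M_q$, and $y_2$ uniformly on the circle of radius $D$ about $y_1$. Then:*

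i) *with probability at least $1-C/\log q$, both classes are permanent;*

ii) *with probability at least $v_0^2/2$, both classes are bifurcation-free.*

**Remark 3.** By (H2), the disc of radius $D/2+1$ about the midpoint of the centers is geodesically convex and isometric to a disc of $\mathbb H^2$. Proposition 2 does not contradict (1.1) as an approximation when the curvature is small compared with $D^{-2}$. It shows that convexity alone yields no finite bound on the speciation time, even one allowed to depend on the entire manifold.

## 4 Spectral constraint on the number of permanent classes

We now show that no manifold does substantially better than $M_q$ in terms of $m$.

**Proposition 3.** *Let $M$ be any closed connected Riemannian manifold, and let $r$ be smaller than its injectivity radius. Fix arbitrary weights and scales, and take $K$ independent uniform centers. Let $N$ be the number of classes that are resolved at radius $r$ along some sequence of times tending to infinity. Then, with a universal constant $C$,*
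$$\frac{\mathbb EN}{K}\le\frac12+C\sqrt{\frac mK}.$$

*Proof.* A nonzero first eigenfunction $\phi$ has a nodal set of measure zero. Its Hessian, and hence $\phi$ itself, vanishes almost everywhere on its critical set, so the critical set is null. Its gradient vanishes almost everywhere on each level set, so the level sets are null as well.

By (2.1), $e^{\lambda_1t/2}(Vp_t-1)$ converges in $C^1$ to the first eigenfunction
$$f=\sum_iw_ie^{-\lambda_1\tau_i/2}\,\Pi_{\lambda_1}(\cdot,y_i).$$
Almost surely $f\neq0$, because $\langle f\phi\rangle=\sum_iw_ie^{-\lambda_1\tau_i/2}\phi(y_i)$ has a distribution without atoms.

Choose independently a uniform unit vector at each $y_i$, and let $\zeta_i$ be its image under the geodesic flow at time $r$. By Liouville's theorem, the $\zeta_i$ are independent and uniform on the unit tangent bundle. If class $i$ is counted by $N$, then $df(\zeta_i)\le0$.

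For every nonzero first eigenfunction $\phi$, the set $A_\phi=\{\zeta:d\phi(\zeta)\le0\}$ has probability $1/2$, by the symmetry $\zeta\mapsto-\zeta$. These sets are defined by an $m$-dimensional linear space of functions, so they form a class of VC dimension at most $m$. The uniform law of large numbers for such classes [23, Theorem 8.3.23] gives
$$\mathbb E\sup_{\phi\ne0}\Big|\frac{\#\{i:\zeta_i\in A_\phi\}}K-\frac12\Big|\le C\sqrt{\frac mK}.$$
Since $N\le\#\{i:\zeta_i\in A_f\}$, the claim follows. ∎

**Corollary 1.** *For $M$ with injectivity radius greater than $1/2$, let $K_{\max}(M)$ be the largest $K$ (or zero, if there is none) such that a given class of the empirical distribution of $K$ independent uniform points is permanent with probability at least $0.9$. Then $K_{\max}(M)\le Cm$ for every $M$, while*
$$K_{\max}(M_q)\ge c\,m/\log^2m .$$

## 5 Conclusion

On a compact manifold the noised density always converges to the uniform one, but its modes need not merge. The number of typical classes that survive is at most of the order of the multiplicity of the first eigenvalue, and Hurwitz surfaces nearly attain this limit.

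These statements concern the zeros and the direction of the exact score, which define speciation in [16]. The magnitude of the score still decays exponentially, and we make no claim that trajectories of the reverse SDE are trapped.

We leave open: i) whether the factor $\log^2m$ can be removed; ii) whether typical classes away from $\mathcal V$ are also bifurcation-free, since permanence allows secondary folds inside the ball; iii) whether Proposition 2 holds for a distance $D$ independent of $q$.

## Appendix A. Spectral kernels of Hurwitz surfaces

### A.1 Oscillation of invariant functions

We call a function on $M_q$ *invariant* if its lift to $\mathbb H^2$ is $\Gamma$-invariant, and we write $\operatorname{osc}f=\max f-\min f$.

The triangle with angles $2\pi/7,\pi/3,\pi/3$ is a fundamental domain for $\Gamma$. Its diameter is the length $\ell$ of its longest sides, and
$$\cosh\ell=\cot\tfrac\pi3\cot\tfrac\pi7=1.1988\ldots,\qquad \ell<0.621,\qquad\tanh(\ell/2)<0.301 .$$
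Every point of $\mathbb H^2$ is within distance $\ell$ of every $\Gamma$-orbit. The argument relies on $\ell$ being small, so we keep track of the constants.

**Lemma 1.** *Every smooth invariant function $f$ satisfies*
$$\operatorname{osc}(e^{\Delta/12}f)\le0.173\operatorname{osc}f,\qquad 19.4\operatorname{osc}f\le\operatorname{osc}\Delta f,\qquad|\nabla f|\le0.169\operatorname{osc}\Delta f .$$

*Proof.* Set $\chi(d)=\int_0^de^{-u^2/8}du$, $\kappa=3.63$ and $\Lambda=0.6112$. For $d\le0.621$ we have
$$4\chi'(d)^2\ge\kappa,\qquad\chi(d)\le d-\frac{d^3}{24}+\frac{d^5}{640}\le\Lambda .$$
Let $\varphi(\xi,s)$ solve $\varphi_s=\kappa\varphi_{\xi\xi}$ on $(0,2\Lambda)$, with zero boundary values and initial value $1$. For $s>0$ it is concave in $\xi$ and nondecreasing on $[0,\Lambda]$. Its Fourier series at $\xi=\Lambda$ is alternating, so
$$\varphi(\xi,s)\le\tfrac4\pi\, e^{-\kappa\pi^2s/(4\Lambda^2)}\le\tfrac4\pi\, e^{-23.97\,s}.\tag{A.1}$$

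Normalize $\operatorname{osc}f=1$, and let $u(\cdot,s)$ be the lift of $e^{s\Delta}f$. We claim that
$$u(x,s)-u(y,s)\le\varphi\big(\chi(d(x,y)),s\big)\qquad\text{if }d(x,y)\le0.621 .\tag{A.2}$$
Let $\Psi$ be the left side minus the right side minus $\epsilon(1+s)$, with $\epsilon>0$. The set of pairs is compact modulo $\Gamma$, and $\Psi<0$ both on the diagonal and for small $s$.

Suppose that $\Psi$ first reaches zero at $(x,y,s)$. Replacing $y$ by the point of its orbit nearest to $x$ does not decrease $\Psi$. We may thus assume $0<d=d(x,y)\le\ell$, so that the spatial maximum is interior.

Consider two variations of the pair. The first moves the points apart, each at unit speed, along the geodesic joining them. The second moves them along parallel unit normals, and the second variation of $d$ is then $2\tanh(d/2)\le d$. Adding the two second-derivative inequalities gives
$$\Delta u(x)-\Delta u(y)\le4\chi'^2\varphi_{\xi\xi}+(4\chi''+d\,\chi')\varphi_\xi=4\chi'^2\varphi_{\xi\xi}\le\varphi_s .$$
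Hence $\partial_s\Psi\le-\epsilon$, a contradiction. Letting $\epsilon\to0$ proves (A.2).

The first inequality of the lemma follows from (A.1) at $s=1/12$. For the others, apply (A.2) to $\Delta f$ and use
$$f-\langle f\rangle=-\int_0^\infty e^{s\Delta}\Delta f\,ds,\qquad\int_0^\infty\varphi(\xi,s)\,ds=\frac{\xi(2\Lambda-\xi)}{2\kappa}.$$
The last function has maximum $\Lambda^2/(2\kappa)<1/19.4$ and slope $\Lambda/\kappa<0.169$ at zero. ∎

### A.2 Eigenmaps

Fix an eigenvalue $\lambda>0$ and set $F=m_\lambda^{-1/2}(\phi_\alpha)_\alpha:M_q\to\mathbb R^{m_\lambda}$. Then
$$\Pi_\lambda(x,y)=m_\lambda\,F(x)\cdot F(y),$$
and $F$ is equivariant under an orthogonal representation of $\Gamma$.

**Lemma 2.** *The kernel $\Pi_\lambda$ and its covariant derivatives of order at most three in each variable are bounded by $C(1+\lambda)^6m_\lambda$.*

*Proof.* The function $|F|^2$ is invariant with mean one, and a unit disc meets a bounded number of fundamental domains. Hence $\|F\|_{L^2(B(x,1))}\le C$ for every $x$. Interior elliptic estimates up to $H^6$ and the Sobolev embedding, squared and summed over the components, give $|\nabla^kF|\le C(1+\lambda)^3$ for $k\le3$. ∎

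We recall the raising and lowering operators (see, e.g., [14]). On the unit tangent bundle, let $X$ be the geodesic vector field and $X_\perp$ its horizontal rotation by $\pi/2$. The operators $X_\pm=X\mp iX_\perp$ change the angular weight by $\pm1$, commute with the Casimir operator, and satisfy $X_+^*=-X_-$. On functions of weight $j$ in the representation generated by $F$,
$$X_-X_+=-a_j,\qquad X_+X_-=-a_{j-1},\qquad a_j=\lambda+j(j+1).$$

Define $F_0=F$, $F_{j+1}=a_j^{-1/2}X_+F_j$ and $E_j=|F_j|^2$. Each $E_j$ is a nonnegative invariant function on $M_q$ with mean one. Applying $X^2+X_\perp^2=\frac12(X_+X_-+X_-X_+)$ to $|F_j|^2$ gives
$$\Delta E_j=a_j(E_{j+1}-E_j)+a_{j-1}(E_{j-1}-E_j),\qquad E_{-1}:=E_1 .\tag{A.3}$$
Since $F$ is real and $X=\frac12(X_++X_-)$, we also have
$$|dF|^2=\lambda E_1,\qquad X^2F=-\tfrac\lambda2F+\tfrac12\sqrt{\lambda(\lambda+2)}\,\operatorname{Re}F_2 .\tag{A.4}$$

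### A.3 The profile of a low spectral kernel

The next lemma is the key estimate. It holds at every point of the surface.

**Lemma 3.** *If $0<\lambda\le0.26$, then $|E_0-1|\le0.012$, and for every $y\in M_q$*
$$\partial_r\Pi_\lambda(\cdot,y)\le-0.008\,\lambda\,m_\lambda\qquad\text{on }\partial B(y,1/2).$$

*Proof.* We proceed in three steps.

*Step 1: The energy densities.* Put $\omega_j=\operatorname{osc}E_j$ and $E^*=\max E_2$, so that $\omega_2\le E^*$. Lemma 1 and (A.3) with $j=0,1$ give
$$19.4\,\omega_0\le0.52(\omega_0+\omega_1),\qquad19.4\,\omega_1\le2.26E^*+2.52\,\omega_1+0.26\,\omega_0 .$$
Therefore $\omega_0\le0.028\,\omega_1$ and $\omega_1\le0.134E^*$.

We close the system using $E_3\ge0$. Let $\gamma=2\lambda+8\le8.52$ and $b=\frac14\min E_1$, so that $\frac14(1-\omega_1)\le b\le\frac14$. Since $a_1\ge\gamma/4$, identity (A.3) with $j=2$ gives
$$(\Delta+\gamma)(E_2-b)\ge0 .$$
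Thus $e^{\gamma s}e^{s\Delta}(E_2-b)$ is nondecreasing in $s$. Take $s=1/12$. Lemma 1 and $e^{0.71}<2.04$ yield
$$E^*-b\le2.04\,(1-b+0.173E^*).$$
It follows that $E^*\le1.78+0.26\,\omega_1+0.353E^*\le1.78+0.39E^*$. Consequently,
$$E^*\le3,\qquad\omega_1\le0.402,\qquad\omega_0\le0.012 .$$
Lemma 1 now gives $|\nabla E_0|\le0.169\cdot2\lambda\cdot0.414$. Together with (A.4), we obtain
$$|\nabla E_0|\le0.14\,\lambda,\qquad|dF|^2\ge0.598\,\lambda,\tag{A.5}$$
$$|X^2F|^2\le\tfrac\lambda4\big(\sqrt{0.26\cdot1.012}+\sqrt{2.26\cdot3}\big)^2\le2.43\,\lambda .\tag{A.6}$$

*Step 2: The eigenmap is nearly conformal.* Use the disc model, with metric $\rho^2|dz|^2$ and $\rho=2/(1-|z|^2)$. Let $\psi=F_z\cdot F_z$, with the complex bilinear product, be the coefficient of the Hopf differential. The function $2\rho^{-2}|\psi|$ is intrinsic and invariant; let $Q$ be its maximum. For every unit vector $v$,
$$|dF(v)|^2\ge\tfrac12|dF|^2-Q .$$

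Center the disc at a point of order seven. The maximum $Q$ is then attained at some $z$ with $|z|\le0.301$. From $F_{z\bar z}=-\frac14\lambda\rho^2F$ and (A.5),
$$\psi_{\bar z}=-\tfrac14\lambda\rho^2\,\partial_zE_0,\qquad|\psi_{\bar z}|\le(\rho/2)^3\cdot0.14\,\lambda^2 .$$

Apply the Cauchy–Pompeiu formula on $|\zeta|\le0.4$, where $\rho/2\le1/0.84$. The area term has modulus at most $0.8\sup|\psi_{\bar z}|$. The boundary term is a power series $\sum_{k\ge0}c_kz^k$, with
$$|c_k|\le0.4^{-k}\max_{|\zeta|=0.4}|\psi|\le0.4^{-k}\,\frac{2Q}{0.84^2}.$$
Equivariance gives $\varpi^2\psi(\varpi\zeta)=\psi(\zeta)$ for $\varpi=e^{2\pi i/7}$. Hence $c_k=0$ unless $k\equiv5\pmod7$. Since $|z|/0.4\le0.7525$ and $0.7525^5/(1-0.7525^7)<0.28$, we find
$$Q\le\tfrac12|\psi(z)|\le\frac{0.28}{0.84^2}\,Q+\frac{0.4}{0.84^3}\cdot0.14\,\lambda^2\le0.4\,Q+0.0945\,\lambda^2 .$$
Thus $Q\le0.1575\,\lambda^2\le0.041\,\lambda$, and
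$$|dF(v)|^2\ge0.258\,\lambda\qquad\text{for every unit vector }v .\tag{A.7}$$

*Step 3: Integration along a geodesic.* Write $F(r)$ for the restriction of $F$ to a unit-speed geodesic starting at $y$. By (A.6) and (A.7),
$$F'(r)\cdot F'(u)=\tfrac12\big(|F'(r)|^2+|F'(u)|^2-|F'(r)-F'(u)|^2\big)\ge\lambda\big(0.258-1.215(r-u)^2\big).$$
By (A.5), $F'(r)\cdot F(r)\le0.07\lambda$. Therefore
$$F'(r)\cdot F(0)=F'(r)\cdot F(r)-\int_0^rF'(r)\cdot F'(u)\,du\le\lambda\,(0.07-0.258\,r+0.405\,r^3).$$
At $r=1/2$ the right side equals $-0.008375\,\lambda$. ∎

**Lemma 4.** *There are absolute constants $0<\delta<r_0<1/2$ such that, if $3/16\le\lambda\le0.26$ and $d(y,\mathcal V)\le\delta$, then*
$$\operatorname{Hess}\Pi_\lambda(\cdot,y)\le-c\,m_\lambda\,g\ \text{ on }\bar B(y,r_0),\qquad\partial_r\Pi_\lambda(\cdot,y)\le-c\,m_\lambda\ \text{ on }\partial B(y,r_0).$$

*Proof.* For $o\in\mathcal V$, the function $\Pi_\lambda(\cdot,o)$ is invariant under a rotation of order seven about $o$. Its gradient at $o$ therefore vanishes, and its Hessian there is a multiple of $g$. Taking the trace shows that this Hessian is
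$$-\tfrac\lambda2m_\lambda E_0(o)\,g\le-0.09\,m_\lambda\, g .$$
By Lemma 2, we can choose $r_0$ so that $\operatorname{Hess}_x\Pi_\lambda(x,y)\le-0.05\,m_\lambda g$ for $x,y\in B(o,2r_0)$. If $d(y,o)\le\delta$, the same lemma bounds the gradient at $x=y$ by $C\delta m_\lambda$. The radial derivative on $\partial B(y,r_0)$ is then at most $(C\delta-0.05r_0)m_\lambda$. It suffices to take $\delta$ small. ∎

## Appendix B. Proofs of the propositions of Section 3

Fix a balanced mixture on $M_q$ and an index $i$. We call an eigenvalue *low* if $0<\lambda\le0.26$, and *high* if $\lambda>0.26$. Set
$$Z(t)=\sum_{\lambda\ \mathrm{low}}m_\lambda e^{-\lambda t/2}.$$
By (3.1), for $t\ge1$,
$$Z(t)\ge cVe^{-0.1275\,t},\qquad\sum_{\lambda\ \mathrm{high}}(1+\lambda)^7m_\lambda e^{-\lambda t/2}\le CVe^{-0.13\,t}.\tag{B.1}$$
The interference of the other classes is
$$W_t=\sum_{\lambda>0}e^{-\lambda t/2}U_\lambda,\qquad U_\lambda=\sum_{j\ne i}\frac{w_j}{w_i}\,e^{-\lambda\tau_j/2}\,\Pi_\lambda(\cdot,y_j).$$
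Let $\|\cdot\|$ be the norm of $L^2(B(y_i,2))$, and let $\tilde y_i\in\mathbb H^2$ be a lift of $y_i$. Define
$$\mathcal A=\sum_{y'}e^{-2d(\tilde y_i,y')},\qquad\mathcal B=\sup_{t\ge1}\frac{\|W_t\|}{Z(t)},$$
where $y'$ runs over all lifts of all $K$ centers, omitting only the term $\tilde y_i$ itself.

### B.1 A deterministic criterion

**Lemma 5.** *There is an absolute constant $\epsilon_0>0$ such that, if $\mathcal A\le\epsilon_0$ and $\mathcal B\le\epsilon_0$, then class $i$ is permanent. If in addition $d(y_i,\mathcal V)\le\delta$, it is bifurcation-free.*

*Proof. Step 1: Large times.* Up to an additive constant,
$$\frac V{w_i}\,p_t=\sum_{\lambda>0}e^{-\lambda(t+\tau_i)/2}\,\Pi_\lambda(\cdot,y_i)+W_t .$$
By Lemma 3, (H3) and $\tau_i\le2$, the low part of the sum has radial derivative at most $-cZ(t)$ on $\partial B(y_i,1/2)$. If $d(y_i,\mathcal V)\le\delta$, it also satisfies both inequalities of Lemma 4, with $Z(t)$ in place of $m_\lambda$.

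By Lemma 2 and (B.1), the high part has $C^2$ norm at most $Ce^{-0.0025t}Z(t)$. The function $W$ solves the heat equation, so interior parabolic estimates give, for $t\ge2$,
$$\|W_t\|_{C^2(B(y_i,1))}\le C\sup_{t-1\le s\le t}\|W_s\|\le C\epsilon_0Z(t).$$
Hence there is an absolute $T_0\ge2$ such that, for small $\epsilon_0$, the strict inequalities of the low part hold for $p_t$ at all $t\ge T_0$. Under the hypothesis on $d(y_i,\mathcal V)$, the function $p_t$ has negative definite Hessian on $\bar B(y_i,r_0)$ and inward gradient on the boundary. It therefore has exactly one critical point there, a nondegenerate maximum.

*Step 2: Bounded times.* Let $0<t\le T_0$ and $s=t+\tau_i\le T_1:=T_0+2$. Balance gives $t+\tau_j\le2s$ for all $j$.

The heat kernels $h^{(n)}_s$ of $\frac12\Delta$ on $\mathbb H^n$ satisfy Millson's identity and, for $s\le2T_1$, the bounds of Davies and Mandouvalos [9]:
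$$\partial_rh_s^{(n)}=-2\pi e^{ns/2}\sinh r\;h_s^{(n+2)},\qquad h_s^{(n)}(r)\asymp s^{-n/2}(1+r)^{\frac{n-1}2}e^{-\frac{(n-1)r}2-\frac{r^2}{2s}} .$$
For the radial function $h_s=h_s^{(2)}$ these imply the following:

- $-\partial_rh_s\ge c\,r\,e^{-1/(2s)}$ for $r\le1/2$;
- $\operatorname{Hess}h_s\le-c\,g$ for $r\le c_1\sqrt s$, with an absolute $c_1>0$;
- $|\nabla h_s|+|\operatorname{Hess}h_s|\le Ce^{-r^2/(4s)}$ for $r\ge1$.

On $B(\tilde y_i,1)$ write $p_t/w_i=h_s(d(\cdot,\tilde y_i))+R$, where $R$ is the sum over the other lifts $y'$. If $\epsilon_0\le e^{-20}$, each of them lies at a distance $d\ge10$ from $\tilde y_i$. Its contribution to the first two derivatives of $R$ is at most
$$Ce^{-(d-1)^2/(8s)}\le Ce^{-1/s}e^{-((d-1)^2-8)/(8T_1)}\le C'e^{-1/s}e^{-2d}.$$
Summing, $|\nabla R|+|\operatorname{Hess}R|\le C\epsilon_0e^{-1/s}$.

It follows that $\partial_rp_t<0$ for $r_*\le r\le1/2$, where $r_*=C\epsilon_0e^{-1/(2s)}$ with a suitable $C$. For small $\epsilon_0$ and all $s\le T_1$, we have $r_*<\min(r_0,c_1\sqrt s)$, and $\operatorname{Hess}p_t$ is negative definite on $\bar B(y_i,r_*)$. Thus the class is resolved at radius $1/2$. Its ball contains exactly one critical point, which is a nondegenerate maximum lying in $B(y_i,r_0)$. ∎

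### B.2 Second moment of the interference

We treat the two random models together. Set $\eta=0$ in the model of Proposition 1, and $\eta=e^{-D/4}$ in that of Proposition 2.

Let $A_D$ denote averaging over circles of radius $D$. It acts on the eigenspace of $\lambda=\nu(1-\nu)$ as multiplication by
$$\frac1\pi\int_0^\pi(\cosh D-\sinh D\cos\vartheta)^{-\nu}\,d\vartheta .$$
By (H3), we may take $\frac14\le\operatorname{Re}\nu\le\frac12$. For real $\nu$ the integral is convex in $\nu$ and symmetric about $\frac12$, so its modulus is at most its value at $\nu=\frac14$. The expression in parentheses is at least $e^D\sin^2(\vartheta/2)$. Hence
$$\|A_Df\|_{L^2}\le Ce^{-D/4}\|f\|_{L^2}\qquad\text{whenever }\langle f\rangle=0 .\tag{B.2}$$
Since $A_D$ is self-adjoint, the law of $(y_1,y_2)$ in Proposition 2 is symmetric.

**Lemma 6.** *For every rapidly decreasing real sequence $(c_\lambda)$,*
$$\mathbb E\Big\|\sum_\lambda c_\lambda U_\lambda\Big\|^2\le CK\sum_\lambda c_\lambda^2m_\lambda+C\eta\Big(\sum_\lambda|c_\lambda|(1+\lambda)^6m_\lambda\Big)^2 .$$

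*Proof.* The coefficients in the definition of $U_\lambda$ lie in $[0,2]$. Let $|B|$ be the area of a disc of radius $2$.

In the independent model, the variables $\phi_\alpha(y_j)$ with $j\ne i$ are orthonormal conditionally on $y_i$. Since $\mathbb E\|\phi_\alpha\|^2=|B|$, the claim follows.

In the bimodal model, take $i=1$ and absorb the coefficients into $c_\lambda$. Write $c_\alpha=c_\lambda$ when $\phi_\alpha$ has eigenvalue $\lambda$, and let $A$ denote averaging over discs of radius $2$. The expectation equals
$$|B|\sum_{\alpha,\beta}c_\alpha c_\beta\,\big\langle A(\phi_\alpha\phi_\beta)\;A_D(\phi_\alpha\phi_\beta)\big\rangle .$$
The operator $A$ is a self-adjoint contraction preserving constants. By (B.2), each bracket differs from $\delta_{\alpha\beta}$ by at most $C\eta\langle\phi_\alpha^2\phi_\beta^2\rangle$. The total error is at most $C\eta\big\langle(\sum_\lambda|c_\lambda|\Pi_\lambda(x,x))^2\big\rangle$, and Lemma 2 completes the proof. ∎

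### B.3 Uniformity in time

**Lemma 7.** $\displaystyle\ \mathbb E\,\mathcal B^2\le C\Big(\frac{K\log^2q}m+\eta\log^3q\Big).$

*Proof. Step 1: Low eigenvalues.* List the distinct low eigenvalues as $\lambda^{(1)}<\dots<\lambda^{(L)}$, and put
$$\Sigma_l=\sum_{l'\le l}U_{\lambda^{(l')}},\qquad N_l=\sum_{l'\le l}m_{\lambda^{(l')}} .$$
Then $N_1=m$ and $L\le N_L\le Cq^3$. Summation by parts gives $W_t^{\rm low}=\sum_ld_l(t)\Sigma_l$ and $Z(t)=\sum_ld_l(t)N_l$, with the same coefficients $d_l(t)\ge0$. Hence
$$\sup_t\frac{\|W_t^{\rm low}\|}{Z(t)}\le\max_l\frac{\|\Sigma_l\|}{N_l}.$$

We bound the right side by the Rademacher–Menshov argument, in the form of [20]. For an interval $I$ of indices with total multiplicity $N_I$, Lemma 6 gives
$$\mathbb E\Big\|\sum_{l\in I}U_{\lambda^{(l)}}\Big\|^2\le C(KN_I+\eta N_I^2),$$
and this bound is superadditive in $I$.

Fix $k\ge0$ and consider the indices with $N_l<2^{k+1}m$. Partition them into dyadic blocks on $O(\log q)$ levels. Every initial segment is a disjoint union of blocks, with at most one from each level. By Cauchy–Schwarz, $\max\|\Sigma_l\|^2$ is at most $C\log q$ times the sum of the squared norms of all block sums. Using superadditivity on each level,
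$$\mathbb E\max_{N_l<2^{k+1}m}\|\Sigma_l\|^2\le C\log^2q\,\big(K2^km+\eta\,4^km^2\big).$$
Each $l$ satisfies $2^km\le N_l<2^{k+1}m$ for some $0\le k\le C\log q$. Dividing by $4^km^2$ and summing over $k$ gives the stated bound for the low part.

*Step 2: High eigenvalues.* Let $\theta=0.1275$. Since $e^{\theta t}W_t^{\rm high}\to0$ as $t\to\infty$,
$$\sup_{t\ge1}\|e^{\theta t}W_t^{\rm high}\|\le\int_1^\infty\Big\|\sum_{\lambda\ \rm high}\big(\tfrac\lambda2-\theta\big)e^{-(\lambda/2-\theta)s}\,U_\lambda\Big\|\,ds .$$
By Lemma 6 and (B.1), the integrand has $L^2(\mathbb P)$ norm at most $Ce^{-0.0025s}(KV+\eta V^2)^{1/2}$. Minkowski's inequality and $Z(t)\ge cVe^{-\theta t}$ bound the contribution to $\mathbb E\mathcal B^2$ by $C(K/V+\eta)$. This is sufficient, because $m\le CV$. ∎

### B.4 End of the proofs

By (H2), the lifts of any one point are at mutual distance at least $1$. A disc of radius $d\geq1$ therefore contains at most $Ce^d$ of them, and those at distance at least $d$ from $\tilde y_i$ contribute at most $Ce^{-d}$ to $\mathcal A$. In particular, the other lifts of $y_i$ contribute at most $Cq^{-4}\le\epsilon_0/2$.

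*Proof of Proposition 1.* The expected contribution of the other centers to $\mathcal A$ is
$$\frac{K-1}V\int_{\mathbb H^2}e^{-2d(\tilde y_i,y)}\,dy\le\frac{CK}V .$$
By Markov's inequality, Lemma 7 and (3.2),
$$\mathbb P\big(\mathcal A>\epsilon_0\text{ or }\mathcal B>\epsilon_0\big)\le C\,\frac{K\log^2q}m\le C'\,\frac{K\log^2m}m .$$
Outside this event, Lemma 5 applies. ∎

*Proof of Proposition 2.* Since $D$ is less than half the systole, every lift of the other center is at distance at least $D$ from $\tilde y_i$. Hence $\mathcal A\le\epsilon_0/2+Ce^{-D}\le\epsilon_0$ for large $q$.

Moreover, $\eta\le\log^{-4}q$. Lemma 7 and (3.2) then give $\mathbb P(\mathcal B>\epsilon_0)\le C/\log q$ for $i=1,2$, and Lemma 5 proves i).

Let $f$ be the indicator of the $\delta$-neighborhood of $\mathcal V$. By (B.2), both centers lie in this neighborhood with probability
$$\langle f\,A_Df\rangle\ge v_0^2-C\eta .$$
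Subtracting the exceptional probability $C/\log q$ and applying Lemma 5 proves ii). ∎

## References

1. B. Andrews and J. Clutterbuck. Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue. *Anal. PDE* 6, 2013.
2. G. Biroli, T. Bonnaire, V. de Bortoli and M. Mézard. Dynamical regimes of diffusion models. *Nat. Commun.* 15, 2024.
3. F. Bozorgnia. Speciation in score-based diffusion as a partition problem. arXiv:2611.39479.
4. A. Burchard and Á. D. Martínez. On monotonicity of heat kernels: a new example and counterexamples. arXiv:2502.08212.
5. C. A. Cadavid, D. J. Hernández and J. D. Vélez. Eventual Morse minimality of heat flow on lens spaces. arXiv:2607.10837.
6. P. Causin and A. Marta. Mechanisms of speciation in generative diffusion models. arXiv:2611.39958.
7. I. Chavel and L. Karp. Movement of hot spots in Riemannian manifolds. *J. Analyse Math.* 55, 1990.
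8. T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14, 1965.
9. E. B. Davies and N. Mandouvalos. Heat kernel bounds on hyperbolic space and Kleinian groups. *Proc. London Math. Soc.* 57, 1988.
10. D. L. DeGeorge and N. R. Wallach. Limit formulas for multiplicities in $L^2(\Gamma\backslash G)$. *Ann. of Math.* 107, 1978.
11. N. D. Elkies. Shimura curve computations. *Algorithmic Number Theory (ANTS-III)*, 1998, §5.3.
12. J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *Proc. Natl. Acad. Sci. USA* 79, 1982.
13. M. G. Katz, M. Schaps and U. Vishne. Logarithmic growth of systole of arithmetic Riemann surfaces along congruence subgroups. *J. Differential Geom.* 76, 2007.
14. P. Kravchuk, D. Mazáč and S. Pal. Automorphic spectra and the conformal bootstrap. *Commun. Amer. Math. Soc.* 4, 2024.
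15. A. M. Macbeath. Generators of the linear fractional groups. *Proc. Sympos. Pure Math.* 12, 1969.
16. A. Marta and P. Causin. A theory of speciation in generative diffusion models on compact Riemannian manifolds. arXiv:2608.23798.
17. S. Muñoz Muñoz and A. Quintero Vélez. Heat equation and stable minimal Morse functions on real and complex projective spaces. arXiv:1703.01105.
18. G. Raya and L. Ambrogioni. Spontaneous symmetry breaking in generative diffusion models. *NeurIPS*, 2023.
19. P. Sarnak and X. Xue. Bounds for multiplicities of automorphic representations. *Duke Math. J.* 64, 1991.
20. R. J. Serfling. Moment inequalities for the maximum cumulative sum. *Ann. Math. Statist.* 41, 1970.
21. Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
22. J. L. Vázquez. Asymptotic behaviour for the heat equation in hyperbolic space. *Comm. Anal. Geom.* 30, 2022.
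23. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
24. M.-F. Vignéras. Quelques remarques sur la conjecture $\lambda_1\ge1/4$. *Séminaire de Théorie des Nombres, Paris 1981–82*, Progr. Math. 38, 1983.
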